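# Panel Ridge Regression without Separable Signals: A Sharp Ceiling and Arbitrary Complexity Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Didisheim, Ke, Kelly, and Malamud (2022) express the performance of ridge portfolios through two covariance matrices of the signals, one across assets and one across signal types. They assume that the full covariance is the Kronecker product of the two. We determine how much of their theory survives without this assumption. We take coefficients and noise to be Gaussian, out-of-sample signals to be independent of the training sample, and omitted signals to be uncorrelated with included ones.

Their tuned Sharpe ratio remains a ceiling for every linear strategy, signal distribution and sample size, up to an explicit factor that we show is sharp. Their virtue of complexity does not survive. We construct pairs of matrices converging to the identity in mean square such that, on a compact range of mis-specified models, economies with these same matrices approximate every continuous tuned Sharpe ratio curve between zero and the curve of the identity model. For correctly specified models we prove a sharp square-root law: if the separable formula says that a fraction $g\le 1/2$ of predictable variation can be learned, the true fraction is at most $\frac12(g+\sqrt{4g-3g^2})$.

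**Keywords:** Portfolio choice, ridge regression, overparameterization, limits to learning, separable covariance

**JEL:** C3, C58, G11, G12

## 1 Introduction

A panel of return predictors has two natural covariance matrices. The matrix $\Psi$ records how signal types move together, averaged over assets. The matrix $\Sigma$ records how the signals of different assets move together, averaged over signal types. Didisheim, Ke, Kelly, and Malamud (2022, henceforth DKKM) build a theory of complex prediction models on this pair. The theory has two main conclusions. The *virtue of complexity* says that optimally tuned ridge regression improves as signals are added, provided the Herfindahl index $H(\Sigma)$ of the eigenvalues of $\Sigma$ is small. The *complexity wedge* says that feasible performance stays far below that of an investor who knows the true model.

Both conclusions are derived under separability: $S_t=\Sigma^{1/2}X_t\Psi^{1/2}$, with $X_t$ white noise. Separability forces every signal to have the same cross-asset covariance, up to scale. It fails if one signal varies mainly across industries and another mainly within them. The matrices $\Sigma$ and $\Psi$ are still defined in that case, so one can ask how far the results extend. We give three answers. All assume Gaussian coefficients and noise, out-of-sample signals independent of the training sample, and no correlation between included and omitted signals.

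First, the DKKM formulas remain valid as upper bounds. Let $\chi$ be total predictable variance times $H(\Sigma)$. For any distribution of signals and any sample size, no linear strategy has a Sharpe ratio above $1+\chi$ times the tuned DKKM value. If the model is correctly specified, no strategy of any kind does. The factor $1+\chi$ is sharp for every $\chi$ (Theorem 1).

Second, for mis-specified models the two matrices need not restrict the shape of the complexity curve at all. We construct collections of Gaussian economies that share the same $\Sigma$ and $\Psi$. These matrices converge to the identity in mean square, so $NH(\Sigma)$ converges to its minimum value of one. Yet on any prescribed compact range of mis-specified models, the tuned Sharpe ratio curves in these collections approximate every continuous curve between zero and that of the identity model. The curve can fall, oscillate, or collapse and recover. A parallel result holds for $R^2$, with convergence of the matrices in mean absolute value (Theorem 2). These examples are extreme: they have very many assets, and a vanishing fraction of very large eigenvalues. For $R^2$, we show that large eigenvalues are necessary in economies of this type (Proposition 3).

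Third, for correctly specified models, a large wedge in the formula implies a large wedge in truth, however concentrated $\Sigma$ is. The ratio of infeasible to feasible $R^2$ can shrink to about its square root and no further. A ratio of 25 in the formula guarantees a true ratio of 4.6, and this is best possible to the precision shown (Theorem 4).

This paper relates to work on whether tuning restores monotonicity. Kelly, Malamud, and Zhou (2024) prove the virtue of complexity for one asset. Simon et al. (2024) prove a counterpart for random features under a Gaussian universality ansatz. Nagel (2025) and Cartea, Jin, and Shi (2025) question the virtue of complexity on other grounds. Atanasov, Zavatone-Veth, and Pehlevan (2024) compute ridge risk for separable designs. Bigot, Dabo, and Male (2024) do so for general variance profiles, a class that includes the designs in our examples.

Theorem 2 has two close predecessors. Nakkiran et al. (2021) give an example in which tuned ridge does slightly worse with two observations than with one, because a clean and a noisy coordinate call for different penalties. We use the same conflict. Chen et al. (2021) produce prescribed patterns of ascents and descents for *unpenalized* regression by choosing a different distribution for each successive feature. In Theorem 2 the penalty is optimal at each model size, the mix of signals is the same at each model size, the covariance matrices do not depend on the target curve, and the values of the curve are prescribed.

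Our bounds relate to the limits to learning studied by Da, Nagel, and Xiu (2022) and Chen, Kelly, and Malamud (2025). The basic inequalities we use come from the theory of Gaussian process learning curves (Plaskota, 1996; Opper and Vivarelli, 1999; Ferrari Trecate, Williams, and Opper, 1999). In that setting, Sollich and Halees (2002) ask how much a single spectrum can determine. Our contribution here is the sharp comparison with the two-matrix panel formulas, including the square-root law.

Section 2 describes the environment, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Environment

### 2.1 Assumptions on Returns and Signals

We absorb the scale of the coefficient vector into the signals.

**Assumption 1** *Returns on $N$ assets satisfy*

$$R_{t+1}=S_t\beta+\varepsilon_{t+1},\qquad S_t\in\mathbb R^{N\times P},\qquad t=1,\dots,T+1 .$$

*The vector $\beta\sim N(0,I_P)$, the shocks $\varepsilon_{t+1}\sim N(0,I_N)$, and the signal process are mutually independent. Dates $1,\dots,T$ form the training sample. The out-of-sample signals $S_{T+1}$ are independent of $(S_1,\dots,S_T)$.*

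**Assumption 2** *There are positive definite matrices $D$ and $L$ such that, for every $t$,*

$$E[S_tS_t']=D,\qquad T\,E[S_t'S_t]=L .$$

Assumption 2 replaces separability. It allows non-Gaussian signals and arbitrary dependence within the training sample. Write

$$c=\frac{P}{NT},\qquad \tau=\operatorname{tr}D,\qquad b=\frac{\tau}{N},\qquad D=b\Sigma,\qquad L=\frac bc\,\Psi .$$

Then $\operatorname{tr}L=T\tau$, and $\Sigma$ and $\Psi$ are the DKKM matrices, normalized to have average eigenvalue one. The true model has $R^2=b/(1+b)$. Define

$$H(\Sigma)=\frac{\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2},\qquad \chi=\tau H(\Sigma)=\frac{\operatorname{tr}D^2}{\operatorname{tr}D}.$$

### 2.2 Mis-specification and the Separable Formulas

The investor uses the first $P_1$ signals, $S_t^{(1)}$, and omits the rest, $S_t^{(2)}$. Partition $L$ and $\beta$ accordingly.

**Assumption 3** *$L_{1,2}=0$.*

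Let $q=\operatorname{tr}L_{1,1}/\operatorname{tr}L$ be the share of predictable variation that the model covers. The model is correctly specified when $q=1$.

A strategy $\pi\in\mathbb R^N$ is a function of the training sample and $S_{T+1}$, with $0<E\|\pi\|^2<\infty$. Its expected return, leverage and variance are

$$\mathcal E=E[\pi'R_{T+2}],\qquad \mathcal L=E\|\pi\|^2,\qquad \mathcal V=\operatorname{Var}(\pi'R_{T+2}).$$

Its Sharpe ratio and out-of-sample $R^2$ are

$$SR=\frac{\mathcal E}{\sqrt{\mathcal V}},\qquad R^2=\frac{2\mathcal E-\mathcal L}{N+\tau}.$$

A strategy is *linear* if $\pi=S^{(1)}_{T+1}\tilde\beta$, where $\tilde\beta$ is any function of the training sample. Stack the training signals into $A=(A_1,A_2)\in\mathbb R^{NT\times P}$ and the training returns into $y$. The ridge strategy uses

$$\hat\beta(z)=(zI+A_1'A_1)^{-1}A_1'y,\qquad z>0 .$$

We write $SR_*(q)$ and $R_*^2(q)$ for its performance, each maximized over $z$.

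We now record the DKKM formulas. Let $d_i$ be the eigenvalues of $D$ and $\ell_j$ those of $L_{1,1}$. Put

$$\Phi_q(\alpha)=\frac1{\operatorname{tr}L}\sum_{j\le P_1}\frac{\alpha\ell_j^2}{1+\alpha\ell_j}.$$

Let $e=e(z)\in(0,q)$ and $\alpha>0$ be the unique solution of the standard fixed point equations for separable sample covariance matrices (see Paul and Silverstein, 2009):

$$e=\Phi_q(\alpha),\qquad \alpha=\frac1\tau\sum_i\frac{d_i}{z+(q-e)d_i}. \tag{1}$$

Set $w_i=(z+(q-e)d_i)^{-2}$ and $\gamma(z)=\sum_i d_i^2w_i/\sum_i d_iw_i$. Propositions 2, 3 and 12 of DKKM state that, for separable signals with $N$ fixed and $P,T\to\infty$ proportionally, ridge has limiting moments

$$
\begin{aligned}
\mathcal E_{\rm sep}&=\tau e,\\
\mathcal L_{\rm sep}&=\tau e+\tau\big(z-1-(1-q)\gamma(z)\big)e'(z),\\
\mathcal V_{\rm sep}&=H(\Sigma)\,\mathcal E_{\rm sep}^2+(1+\chi)\,\mathcal L_{\rm sep}.
\end{aligned}\tag{2}
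$$

Their penalty is our $cz/b$, their $q\nu$ is our $e$, and their $\xi$ is our $b(q-e)/z$.

We treat (1) and (2) as functions of the population matrices $(D,L)$, whether or not signals are separable. We write $SR_{\rm sep}(q)$ and $R^2_{\rm sep}(q)$ for the implied performance, each maximized over $z$. When $q=1$ the best penalty is $z=1$ (DKKM, Proposition 4), since ridge is then the posterior mean. With $g=e(1)$ evaluated at $q=1$,

$$R^2_{\rm sep}(1)=\frac{\tau g}{N+\tau},\qquad SR_{\rm sep}(1)^2=\frac{\tau g}{1+\chi(1+g)}. \tag{3}$$

### 2.3 Segmented Economies

All of our examples have the following form. Assets and signals are divided into finitely many segments. Segment $k$ has $N_k$ assets and $P_k$ signals. Its signals are independent $N(0,d_k/P_k)$ variables on its own assets and zero on the others. They are independent across segments and dates.

As in DKKM, we fix the number of assets and let $T\to\infty$, with $P_k/(N_kT)\to c_k\in(0,\infty)$. Performance in a segmented economy always means this limit, taken before maximizing over $z$.

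The matrices $D$ and $L$ are diagonal. On segment $k$ their limiting entries are $d_k$ and $\ell_k=d_k/c_k$. We interleave the signals so that the first $\lfloor qP\rfloor$ contain, asymptotically, a fraction $q$ of each segment's signals. The eigenvalue distribution of $\Psi_{1,1}$ then does not depend on $q$, which is the mixing condition in Theorem 5 of DKKM. These economies satisfy their Assumptions 1, 3, 4 and 5. Only separability can fail.

## 3 Machine Learning Portfolios without Separability

### 3.1 A Ceiling on Out-of-Sample Performance

**Theorem 1 (Ceiling)** *Suppose Assumptions 1–3 hold. For all $N$, $P$ and $T$, every linear strategy satisfies*

$$SR\le(1+\chi)\,SR_{\rm sep}(q),\qquad R^2\le(1+\chi)\,R^2_{\rm sep}(q).$$

*When $q=1$, every strategy satisfies these bounds.*

*Both factors are sharp. For each $\chi_0>0$ there is a sequence of segmented economies with $\chi\to\chi_0$ and $H(\Sigma)\to0$, along which $SR_*(1)/SR_{\rm sep}(1)$ and $R_*^2(1)/R^2_{\rm sep}(1)$ both converge to $1+\chi_0$.*

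The separable formula charges the investor twice for concentration in $\Sigma$. Unlearned predictable variation adds noise during estimation, and predictable variation adds risk out of sample. Each charge divides the squared Sharpe ratio by up to about $1+\chi$. Without separability, the learnable signals can sit on assets that bear neither cost. The theorem says that no other departure from separability gains more.

### 3.2 The Shape of the Complexity Curve

Fix $b,c>0$. The *identity model* is the one-segment economy with $\Sigma=I$ and $\Psi=I$. Write $SR_0(q)$ and $R_0^2(q)$ for its tuned performance, with the same number of assets as the economy to which it is compared. The identity model exhibits the virtue of complexity. We measure distance from it by

$$\delta_r=\frac1N\operatorname{tr}|\Sigma-I|^r+\lim_{T\to\infty}\frac1P\operatorname{tr}|\Psi-I|^r .$$

In particular, $0\le NH(\Sigma)-1\le\delta_2$.

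**Theorem 2 (Arbitrary Complexity Curves)** *Fix $b,c>0$ and an interval $\mathcal Q=[q_-,q_+]\subset(0,1)$.*

*(i) There are collections $\mathcal C_m$ of segmented economies with the following properties. All economies in $\mathcal C_m$ have the same $N$, $P$, $D$ and $L$. As $m\to\infty$, we have $N\to\infty$, the parameters $(b_m,c_m)$ converge to $(b,c)$, and $\delta_2\to0$. For every continuous $h:\mathcal Q\to[0,1]$, one can choose an economy from each $\mathcal C_m$ so that*

$$\frac{SR_*(q)}{SR_0(q)}\to h(q)\qquad\text{uniformly on }\mathcal Q .$$

*(ii) The same holds for $R_*^2(q)/R_0^2(q)$, with other collections, and with $\delta_2\to0$ replaced by $\delta_1\to0$ and $H(\Sigma)\to0$.*

*(iii) Conversely, take any economies that satisfy Assumptions 1–3 and have the matrices $D$ and $L$ of part (i) or part (ii). As $T\to\infty$ and then $m\to\infty$, the corresponding ratio has limit superior at most $1+b$.*

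The collections, and hence the two covariance matrices, are chosen before $h$. Parts (i) and (iii) describe the attainable continuous Sharpe ratio curves up to the factor $1+b$. The infeasible $R^2$ calibrated by DKKM corresponds to $b\approx0.01$.

The construction adds many small, highly predictable segments to the identity model. In such a segment, omitted signals act as very large noise and call for a very large penalty. A penalty that large would erase the positions in all other assets. So the small segments are effectively unpenalized, and each produces a spike in portfolio variance at its own interpolation boundary, $q=1/c_k$. Exchanging the signals of two segments moves their spikes out of $\mathcal Q$ without changing $\Sigma$ or $\Psi$. By choosing which spikes to keep, we can add any continuous amount of variance as a function of $q$.

The failure is specific to a pooled regression with one penalty, which is the estimator DKKM study. An investor who tuned each segment separately would avoid it. For $R^2$, a bound on the largest eigenvalue also limits the damage.

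**Proposition 3** *Suppose Assumptions 1–3 hold and signals are independent across dates. Suppose that $S_t^{(2)}$ has mean zero and is independent of $S_t^{(1)}$, and that for all $t$,*

$$E\big[(S_t^{(1)\prime}S_t^{(1)})^2\big]\preceq K_1E\big[S_t^{(1)\prime}S_t^{(1)}\big],\qquad E\big[S_t^{(2)}S_t^{(2)\prime}\big]\preceq K_2I .$$

*Then*

$$\frac{\tau\,\Phi_q(1)}{1+K_1+K_2}\le (N+\tau)\,R_*^2(q)\le\tau\,\Phi_q(1).$$

In a segmented economy, $\Phi_q(1)$ is proportional to $q$, and one can take $K_1\to q\|D\|$ and $K_2\to(1-q)\|D\|$. Adding signals therefore lowers the tuned $R^2$ by at most the factor $1+b\|\Sigma\|$. By Theorem 2(ii), a small $H(\Sigma)$ gives no such guarantee.

### 3.3 Bounds on the Complexity Wedge

Now let $q=1$. Let $G$ be the highest $R^2$ of any strategy, divided by the infeasible value $\tau/(N+\tau)$. Ridge with $z=1$ attains this maximum. By (3), the separable formula predicts $G=g$.

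**Theorem 4 (Square-Root Law)** *Suppose Assumptions 1 and 2 hold and $q=1$.*

*(i) If $g\le1/2$, then*

$$G\le\frac{g+\sqrt{4g-3g^2}}{2}.$$

*For each $g_0\in(0,1/2]$, there is a sequence of segmented economies with $g\to g_0$ that attains this bound in the limit.*

*(ii) Suppose signals are i.i.d. across dates and $\bar\chi=E\operatorname{tr}[(S_tS_t')^2]/\tau$ is finite. Then*

$$G\ge\frac{4g^2}{4g+\bar\chi}.$$

*For each $\chi_0>0$, there is a sequence of segmented economies with $\bar\chi=\chi\to\chi_0$ and $g\to0$, along which the ratio of the two sides converges to one.*

Theorem 1 gives $G\le(1+\chi)g$, which is informative when $\chi$ is moderate. Part (i) needs no restriction on $\Sigma$. If the formula says that 4% of predictable variation can be learned, then no algorithm learns more than 21.7% in any economy covered by the theorem.

The two directions of error are not symmetric. The formula cannot understate $G$ by much when $\chi$ is small relative to one. To rule out a large overstatement, part (ii) needs $\bar\chi$ to be small relative to $g$. This is most demanding when the wedge is large.

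## 4 Conclusion

The two conclusions of DKKM depend on separability to very different degrees. Under our assumptions, their limits to learning extend to arbitrary signal distributions and finite samples, with sharp losses. Their virtue of complexity does not extend, even when both covariance matrices are close to the identity.

Our examples mark the boundary of the theory. They are not calibrations, and we do not revisit the empirical estimates of DKKM, which use sample spectra. We also keep their assumption that out-of-sample signals are independent of the training sample. Stock characteristics are persistent, and we leave the corresponding bounds open.

## References

Atanasov, A., J. Zavatone-Veth, and C. Pehlevan, "Risk and cross validation in ridge regression with correlated samples," arXiv:2408.04607, 2024.

Bigot, J., I.-M. Dabo, and C. Male, "High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile," arXiv:2403.20200, 2024.

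Cartea, Á., Q. Jin, and Y. Shi, "The limited virtue of complexity in a noisy world," working paper, 2025.

Chen, L., Y. Min, M. Belkin, and A. Karbasi, "Multiple descent: Design your own generalization curve," *Advances in Neural Information Processing Systems*, 2021, *34*.

Chen, Z., B. Kelly, and S. Malamud, "Limits to (machine) learning," working paper, 2025.

Da, R., S. Nagel, and D. Xiu, "The statistical limit of arbitrage," working paper, 2022.

Didisheim, A., S. Ke, B. Kelly, and S. Malamud, "Complexity in the cross-section," working paper, September 2022.

Ferrari Trecate, G., C. Williams, and M. Opper, "Finite-dimensional approximation of Gaussian processes," *Advances in Neural Information Processing Systems*, 1999, *11*.

Hastie, T., A. Montanari, S. Rosset, and R. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, 2022, *50* (2).

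Kelly, B., S. Malamud, and K. Zhou, "The virtue of complexity in return prediction," *Journal of Finance*, 2024, *79* (1).

Marčenko, V. and L. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Mathematics of the USSR-Sbornik*, 1967, *1* (4).

Nagel, S., "Seemingly virtuous complexity in return prediction," Becker Friedman Institute Working Paper 2025-104, 2025.

Nakkiran, P., P. Venkat, S. Kakade, and T. Ma, "Optimal regularization can mitigate double descent," *International Conference on Learning Representations*, 2021.

Opper, M. and F. Vivarelli, "General bounds on Bayes errors for regression with Gaussian processes," *Advances in Neural Information Processing Systems*, 1999, *11*.

Paul, D. and J. Silverstein, "No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix," *Journal of Multivariate Analysis*, 2009, *100* (1).

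Plaskota, L., *Noisy Information and Computational Complexity*, Cambridge University Press, 1996.

Simon, J., D. Karkada, N. Ghosh, and M. Belkin, "More is better in modern machine learning: When infinite overparameterization is optimal and overfitting is obligatory," *International Conference on Learning Representations*, 2024.

Sollich, P. and A. Halees, "Learning curves for Gaussian process regression: Approximations and bounds," *Neural Computation*, 2002, *14* (6).

## A Preliminary Calculations

The first lemma contains the inequalities behind the bounds of Opper and Vivarelli (1999) and Ferrari Trecate, Williams, and Opper (1999).

**Lemma 1** *Let $X$ be a random positive semi-definite matrix, and let $v$ be a unit eigenvector of $E[X]$ with eigenvalue $\ell>0$. For $z>0$,*

$$E[v'X(zI+X)^{-1}v]\le\frac{\ell}{z+\ell}.$$

*If $X=\sum_{t\le T}X_t$ with independent positive semi-definite terms of equal mean, and $\xi=\ell^{-1}\sum_tE[v'X_t^2v]$, then*

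$$E[v'X(zI+X)^{-1}v]\ge\frac{\ell}{z+\ell+\xi}.$$

**Proof.** The expected spectral measure of $X$ at $v$ is the law of a random variable $x\ge0$ with mean $\ell$. The first claim is Jensen's inequality for $x/(z+x)$. For the second, Cauchy–Schwarz gives $\ell^2\le E[x/(z+x)]\,E[zx+x^2]$, and independence gives $E[x^2]=(1-1/T)\ell^2+\ell\xi$. □

The second lemma is the standard isotropic ridge calculation (see Hastie et al., 2022). Let $F_p$ be the Marčenko–Pastur law with mean one and ratio $p$. It is the almost sure limit of the spectral distribution of $Z'Z/n$, where $Z$ is an $n\times n'$ standard Gaussian matrix and $n'/n\to p$. By Marčenko and Pastur (1967), for $\eta>0$,

$$u:=\int\frac{s}{s+\eta}\,dF_p(s)=\frac{1+p+\eta-\sqrt{(1+p+\eta)^2-4p}}{2p},\qquad (1-u)(1-pu)=\eta u. \tag{4}$$

**Lemma 2** *In a segmented economy, the limits of $\mathcal E$, $\mathcal L$ and $\mathcal V$ for ridge are sums over segments. For segment $k$, write $d=d_k$, $p=c_kq$, $\eta=z/\ell_k$ and $\eta_0=(1+(1-q)d)/\ell_k$. Then*

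$$\mathcal E_k=N_kd\,q\,u,\qquad \mathcal L_k=N_kd\,q\int\frac{s(s+\eta_0)}{(s+\eta)^2}\,dF_p(s),\qquad \mathcal V_k=(1+d)\mathcal L_k+\frac{\mathcal E_k^2}{N_k}. \tag{5}$$

*Moreover:*

*(a) $0\le\mathcal E_k\le N_kd\min(1,\ell_k/z)$.*

*(b) $\mathcal L_k$ and $\mathcal V_k$ decrease in $z$, while $z^2\mathcal V_k$ increases in $z$.*

*(c) The segment's own $R^2$ and Sharpe ratio are maximized at $z=1+(1-q)d$, where $\mathcal L_k=\mathcal E_k$.*

*(d) With $\theta=1/c_k$, we have $\mathcal L_k=N_kd\,[(1-q+1/d)\,\kappa(\theta,q,z/d)+\varrho]$, where $0\le\varrho\le1$ and*

$$\kappa(\theta,q,\zeta)=\frac{\theta+q+\zeta}{2\sqrt{(\theta-q+\zeta)^2+4q\zeta}}-\frac12 . \tag{6}$$

**Proof.** After reordering, $A_1$ is block diagonal, so ridge splits into one regression per segment. The segment returns are independent, so the three moments add.

Work within segment $k$, and let $X=A_1'A_1$. The spectral distribution of $X/\ell_k$ converges to $F_p$. Given $\beta^{(2)}$, the vector $\nu=A_2\beta^{(2)}+\varepsilon$ has i.i.d. Gaussian entries and is independent of $(A_1,\beta^{(1)})$. Its entries have variance converging to $1+(1-q)d$. Since $\hat\beta=(zI+X)^{-1}(X\beta^{(1)}+A_1'\nu)$, concentration of Gaussian quadratic forms gives, in probability,

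$$\frac{\hat\beta'\beta^{(1)}}{P_k}\to qu,\qquad \frac{\|\hat\beta\|^2}{P_k}\to q\int\frac{s^2+\eta_0s}{(s+\eta)^2}\,dF_p(s),\qquad \frac{\|\beta\|^2}{P_k}\to1 .$$

All moments also converge, because $\|\hat\beta\|^2\le\|y\|^2/(4z)$.

Given $(\beta,\hat\beta)$, the pairs $(\pi_i,R_{i,T+2})$ are centered Gaussian and independent across assets. Their variances are $d\|\hat\beta\|^2/P_k$ and $1+d\|\beta\|^2/P_k$, and their covariance is $d\hat\beta'\beta^{(1)}/P_k$. The product of two centered jointly Gaussian variables has variance equal to the product of their variances plus their squared covariance. This proves (5). It also shows that the conditional moments used by DKKM have the same limits.

Claims (a) and (b) follow directly from the integrands. For (c), Cauchy–Schwarz gives

$$2\mathcal E_k-\mathcal L_k\le\frac{\mathcal E_k^2}{\mathcal L_k}\le N_kd\,q\int\frac{s}{s+\eta_0}\,dF_p(s),$$

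with equality throughout at $\eta=\eta_0$. The Sharpe ratio is increasing in $\mathcal E_k^2/\mathcal L_k$.

For (d), take $\varrho=q\int s^2(s+\eta)^{-2}dF_p$ and $\kappa=p\int s(s+\eta)^{-2}dF_p=-p\,\partial u/\partial\eta$. Differentiate (4), and substitute $p=q/\theta$ and $\eta=\zeta/\theta$ with $\zeta=z/d$. □

## B Proof of Theorem 1

**Step 1: a bound in terms of $L$.** Let $\bar\beta=E[\beta\mid A,y]$ and $U=A'A(I+A'A)^{-1}$. Then $E[\bar\beta\bar\beta'\mid A]=U$. Put $\mu=S^{(1)}_{T+1}\bar\beta^{(1)}$.

We claim that $\mathcal E=E[\pi'\mu]$. If $q=1$, this holds for every strategy, because $\mu$ is the conditional mean of $R_{T+2}$ given the training sample and $S_{T+1}$. For a linear strategy, independence of $S_{T+1}$ and Assumption 3 give

$$T\mathcal E=E[\tilde\beta'L_{1,1}\beta^{(1)}]=E[\tilde\beta'L_{1,1}\bar\beta^{(1)}]=T\,E[\pi'\mu].$$

The eigenvectors of $L_{1,1}$, extended by zeros, are eigenvectors $v_j$ of $L=E[A'A]$. By Lemma 1,

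$$E\|\mu\|^2=\frac1T\sum_{j\le P_1}\ell_j\,E[v_j'Uv_j]\le\tau\Phi_q(1).$$

Conditioning on everything except $\varepsilon_{T+2}$ shows that $\mathcal V\ge\mathcal L$. Both $SR^2$ and $2\mathcal E-\mathcal L$ are therefore at most $\mathcal E^2/\mathcal L$, which is at most $E\|\mu\|^2$. Hence

$$SR^2\le\tau\Phi_q(1),\qquad (N+\tau)R^2\le\tau\Phi_q(1). \tag{7}$$

**Step 2: comparison with the separable formulas.** Give $d_i$ probability $d_i/\tau$. The mean of this distribution is $\chi$. The quantity $\gamma(z)$ is the mean after reweighting by $w_i$, which decreases in $d_i$. Hence $0<\gamma(z)\le\chi$.

By continuity there is $z_0\in[1,1+(1-q)\chi]$ with $z_0=1+(1-q)\gamma(z_0)$. At this penalty, (2) gives $\mathcal L_{\rm sep}=\mathcal E_{\rm sep}=\tau e$. Therefore

$$(N+\tau)R^2_{\rm sep}(q)\ge\tau e,\qquad SR_{\rm sep}(q)^2\ge\frac{\tau e}{1+\chi(1+e)}.$$

Jensen's inequality in (1) gives

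$$1\ge\alpha\ge\frac1{z_0+(q-e)\chi}\ge\frac1{1+\chi(1-e)}.$$

Since $\alpha\le1$, we have $e=\Phi_q(\alpha)\ge\alpha\Phi_q(1)$. Thus $\Phi_q(1)\le e\,(1+\chi(1-e))$. Using $(1+\chi(1-e))(1+\chi(1+e))\le(1+\chi)^2$, we obtain

$$\tau\Phi_q(1)\le(1+\chi)^2SR_{\rm sep}(q)^2,\qquad \tau\Phi_q(1)\le(1+\chi)(N+\tau)R^2_{\rm sep}(q). \tag{8}$$

Inequalities (7) and (8) prove the bounds.

**Step 3: sharpness.** In a segmented economy with $q=z=1$, equation (1) reads

$$\tau g=\sum_kN_kd_k\frac{\alpha\ell_k}{1+\alpha\ell_k},\qquad \alpha=\frac1\tau\sum_k\frac{N_kd_k}{1+(1-g)d_k}. \tag{9}$$

Take two segments,

$$(N_1,d_1,\ell_1)=(m,m^{-2},m^{-1}),\qquad (N_2,d_2,\ell_2)=(1,\chi_0,m^{-3}),$$

and let $m\to\infty$. Then $\tau\to\chi_0$ and $\chi\to\chi_0$. By (4), $u_1\sim m^{-1}$ and $u_2\le m^{-3}$. By Lemma 2, $\mathcal E=\mathcal L\sim m^{-2}$ and $\mathcal V\sim m^{-2}$. So ridge with $z=1$ has $SR^2\sim m^{-2}$ and $(N+\tau)R^2\sim m^{-2}$.

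In (9), $g\to0$ and $\alpha\to1/(1+\chi_0)$. Hence $\tau g\sim m^{-2}/(1+\chi_0)$. By (3), both ratios converge to $1+\chi_0$ at $z=1$. The bounds just proved then give the same limits for the tuned ratios.

Finally, multiplying every $N_k$ and $P_k$ by the same integer leaves $\chi$ and both ratios unchanged, and divides $H(\Sigma)$ by that integer. □

## C Proof of Theorem 2

### C.1 The Construction

Let $J=[q_-/2,1]$, and let $J_m$ be the set of multiples of $1/m$ in $J$. Fix an integer $M\ge4/q_-$. A *switch* with label $\theta\in J_m$ consists of two asset groups and two signal groups:

| | First group | Second group |
|---|---|---|
| Assets | $M$ assets with $d=m$ | one asset with $d=Mm$ |
| Signals | $\lceil MT/\theta\rceil$ signals | $\lceil T/\theta\rceil$ signals |

Pairing each asset group with one signal group creates two segments.

- The switch is *on* if first is paired with first and second with second. Both segments then have $1/c_k=\theta$.
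- The switch is *off* under the other pairing. The two values of $1/c_k$ are then $M\theta\ge2$ and $\theta/M\le q_-/4$.

The entry of $D$ for an asset is its value of $d$. The entry of $L$ for a signal in segment $k$ is $TN_kd_k/P_k$, and $N_kd_k=Mm$ for both asset groups. So neither $D$ nor $L$ depends on the position of a switch.

An economy in $\mathcal C_m$ has $m$ switches for each label in $J_m$. It also has a main segment with $N_0$ assets, $d=b$, and $\lceil cN_0T\rceil$ signals, where

$$N_0=\big\lceil m^{2+r}\sqrt{\log m}\,\big\rceil,\qquad r=2\text{ in part (i)},\quad r=1\text{ in part (ii)}.$$

The signal groups are interleaved in one fixed order. The economies in $\mathcal C_m$ differ only in the positions of their switches.

The switches contribute $O(m^2)$ eigenvalues to $D$ and $O(m^2T)$ eigenvalues to $L$, each of size $O(m)$. Since $m^{2+r}=o(N_0)$, we have $N/N_0\to1$, $(b_m,c_m)\to(b,c)$ and $\delta_r\to0$. Also $H(\Sigma)=O((N_0+m^4)/N_0^2)\to0$.

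### C.2 Adding Up the Spikes

In this subsection, limits and $O(\cdot)$ terms are uniform in $q\in\mathcal Q$ and in $z$ within any fixed compact subset of $(0,\infty)$.

**Lemma 3** *For continuous $\phi:J\to[0,\infty)$,*

$$\frac1{m\log m}\sum_{\theta\in J_m}\phi(\theta)\,\kappa(\theta,q,z/m)\to q\,\phi(q).$$

**Proof.** Put $\zeta=z/m$ and $f(\theta)=((\theta-q+\zeta)^2+4q\zeta)^{-1/2}$, so that $\kappa=\frac12(\theta+q+\zeta)f(\theta)-\frac12$. Fix $\epsilon>0$ small enough that $[q-\epsilon,q+\epsilon]\subset J$ for all $q\in\mathcal Q$.

The constant $-\frac12$ and the terms with $|\theta-q|>\epsilon$ contribute $O(1/(\epsilon\log m))$. The function $f$ is unimodal with maximum $O(\sqrt m)$. Its Riemann sum with mesh $1/m$ over $|\theta-q|\le\epsilon$ therefore differs by $O(m^{-1/2})$ from

$$\int_{q-\epsilon}^{q+\epsilon}f(\theta)\,d\theta=\operatorname{arsinh}\frac{\epsilon+\zeta}{2\sqrt{q\zeta}}+\operatorname{arsinh}\frac{\epsilon-\zeta}{2\sqrt{q\zeta}}=\log m+O_\epsilon(1).$$

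On this interval, $\frac12(\theta+q+\zeta)\phi(\theta)$ is uniformly close to $q\phi(q)$ when $\epsilon$ and $1/m$ are small. Let $m\to\infty$ and then $\epsilon\to0$. □

Given $\phi$, turn on $n_\theta=\lfloor m\phi(\theta)/\sqrt{\log m}\rfloor$ of the $m$ switches with label $\theta$. This is possible for large $m$. Write $\mathcal E_{\rm sw}$, $\mathcal L_{\rm sw}$ and $\mathcal V_{\rm sw}$ for the totals over all switch segments.

**Lemma 4** *We have $0\le\mathcal E_{\rm sw}=O(m^3)$ uniformly over all $z>0$. Furthermore,*

$$\frac{\mathcal L_{\rm sw}}{m^3\sqrt{\log m}}\to2M\,q(1-q)\,\phi(q),\qquad \frac{\mathcal V_{\rm sw}}{m^4\sqrt{\log m}}\to M(1+M)\,q(1-q)\,\phi(q).$$

**Proof.** The first claim is Lemma 2(a). Every switch segment has $N_kd_k=Mm$ and $\kappa=O(\sqrt m)$. By (5) and Lemma 2(d),

$$\mathcal L_k=Mm(1-q)\kappa+O(m),\qquad \mathcal V_k=d_k\,Mm(1-q)\kappa+O(m^2).$$

If the switch is off, $1/c_k$ is bounded away from $\mathcal Q$, so $\kappa=O(1)$ by (6). There are $O(m^2)$ switches. The error terms and the off switches thus contribute $O(m^3)$ to $\mathcal L_{\rm sw}$ and $O(m^4)$ to $\mathcal V_{\rm sw}$.

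For the on switches, apply Lemma 3 at $z$ and at $z/M$. For each $d\in\{m,Mm\}$,

$$\sum_{\theta\in J_m}n_\theta\,\kappa(\theta,q,z/d)=m^2\sqrt{\log m}\,\big(q\phi(q)+o(1)\big).$$

The rounding in $n_\theta$ costs only $O(m\log m)$, by Lemma 3 with $\phi=1$. Summing over the two values of $d$ completes the proof. □

We choose $\phi$ on $\mathcal Q$ below and extend it to $J$ by its endpoint values. Let $E_0$, $L_0$ and $V_0$ be the moments (5) of the main segment, divided by $N_0$. They depend on $(z,q)$ but not on $m$. By Lemma 2(a),

$$E_0\le\min\{b,\ b^2/(cz)\}. \tag{10}$$

### C.3 Part (i)

It suffices to treat $h$ with values in $(0,1)$. The general case follows by uniform approximation and a diagonal argument, since the collections do not depend on $h$.

Let $s_0(q)=\max_zE_0/\sqrt{V_0}$, so that $SR_0(q)=\sqrt N s_0(q)$. By Lemma 2(c), $s_0$ is continuous and positive. For $\omega>0$, define

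$$\Lambda(q,\omega)=\sup_{z>0}\frac{E_0(z,q)}{\sqrt{V_0(z,q)+\omega}}.$$

By (4)–(6), the ratio inside the supremum extends to a jointly continuous function of $(z,q,\omega)\in[0,\infty]\times\mathcal Q\times(0,\infty)$. It is zero at $z=\infty$. It is also zero at $z=0$, $cq=1$, the only point where $V_0$ diverges.

It follows that $\Lambda$ is continuous. The maximum is attained at a point where $E_0>0$ and $V_0<\infty$, so $\Lambda$ is strictly decreasing in $\omega$. It tends to $s_0(q)$ as $\omega\to0$ and to zero as $\omega\to\infty$. Hence there is a continuous function $\omega(q)>0$ with

$$\Lambda(q,\omega(q))=h(q)\,s_0(q).$$

Choose $\phi$ so that $M(1+M)q(1-q)\phi(q)=\omega(q)$. By Lemma 4, $\mathcal V_{\rm sw}/N_0\to\omega(q)$ and $\mathcal E_{\rm sw}/N_0\to0$. The ridge Sharpe ratio satisfies

$$\frac{SR(z,q)}{\sqrt{N_0}}=\frac{E_0+\mathcal E_{\rm sw}/N_0}{\sqrt{V_0+\mathcal V_{\rm sw}/N_0}}. \tag{11}$$

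*Lower bound.* Fix $Z>1$. On $[1/Z,Z]\times\mathcal Q$, the expression (11) converges uniformly to $E_0/\sqrt{V_0+\omega(q)}$. By uniform continuity, the maximum of this limit over $[1/Z,Z]$ tends to $h(q)s_0(q)$ as $Z\to\infty$, uniformly in $q$.

*Upper bound.* Let $N_{\rm sw}=O(m^2)$ be the number of switch assets. By (5) and Cauchy–Schwarz, $\mathcal V_{\rm sw}\ge\mathcal E_{\rm sw}^2/N_{\rm sw}$. So the term $\mathcal E_{\rm sw}$ contributes at most $\sqrt{N_{\rm sw}/N_0}=o(1)$ to (11), for every $z$.

By Lemma 2(b), $\mathcal V_{\rm sw}(z)\ge\min(1,Z^2/z^2)\,\mathcal V_{\rm sw}(Z)$. For $z\le Z$, the remaining part of (11) is therefore at most

$$\Lambda\big(q,\mathcal V_{\rm sw}(Z)/N_0\big)=h(q)s_0(q)+o(1).$$

For $z>Z$, inequality (10) bounds it by

$$\frac{b^2}{cZ\sqrt{\mathcal V_{\rm sw}(Z)/N_0}}=\frac{b^2}{cZ\sqrt{\omega(q)}}+o(1).$$

Letting $m\to\infty$ and then $Z\to\infty$ shows that $SR_*(q)/\sqrt{N_0}\to h(q)s_0(q)$ uniformly on $\mathcal Q$. □

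### C.4 Parts (ii) and (iii)

Let $\rho_0(q)=\max_z(2E_0-L_0)=(1+b)R_0^2(q)$. This function is continuous and positive. Choose $\phi$ so that $2Mq(1-q)\phi(q)=(1-h(q))\rho_0(q)$. Now $r=1$, so uniformly in $z$ and $q$,

$$\frac{2\mathcal E-\mathcal L}{N_0}=2E_0-L_0-\frac{\mathcal L_{\rm sw}}{N_0}+o(1).$$

At $z=1+(1-q)b$, this converges to $h(q)\rho_0(q)$ by Lemmas 2(c) and 4. For all $z\le Z$ it is at most $h(q)\rho_0(q)+o(1)$, because $\mathcal L_{\rm sw}(z)\ge\mathcal L_{\rm sw}(Z)$. For $z>Z$ it is at most $2b^2/(cZ)+o(1)$ by (10). Let $m\to\infty$ and then $Z\to\infty$. Since $(N+\tau)/N_0\to1+b$, part (ii) follows.

For part (iii), the switch signals carry a vanishing share of $\operatorname{tr}L$. Hence $\tau\Phi_q(1)/N\to qb^2/(b+c)$, which is its value in the identity model. Apply (7) to the given economies. Then apply (8) to the identity model, which is separable and has $\chi=b$. □

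## D Proofs of Proposition 3 and Theorem 4

**Proof of Proposition 3.** The upper bound is (7). For the lower bound, take $z=1+K_2$. Put $X=A_1'A_1$ and $U_z=X(zI+X)^{-1}$.

The vector $A_2\beta^{(2)}+\varepsilon$ has mean zero and is independent of $(A_1,\beta^{(1)})$. Its covariance is block diagonal across dates and is at most $zI$. Therefore $E[\hat\beta\beta^{(1)\prime}\mid A_1]=U_z$, and

$$E[\hat\beta\hat\beta'\mid A_1]\preceq U_z^2+zX(zI+X)^{-2}=U_z .$$

It follows that $2\mathcal E-\mathcal L\ge T^{-1}\operatorname{tr}(L_{1,1}E[U_z])$. Lemma 1 applies with $\xi\le K_1$ and bounds this below by

$$\frac1T\sum_{j\le P_1}\frac{\ell_j^2}{1+K_1+K_2+\ell_j}\ge\frac{\tau\Phi_q(1)}{1+K_1+K_2}.\qquad\square$$

**Proof of Theorem 4.** By Step 1 of Appendix B, the best forecast is $\mu$. With $\bar u_j=E[v_j'Uv_j]\in[0,1]$, this gives

$$G=\frac1{\operatorname{tr}L}\sum_j\ell_j\bar u_j .$$

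Let $\alpha$ solve (1) at $q=z=1$, so that $g=\Phi_1(\alpha)$.

*The bound in (i).* Put $a=1-g\ge1/2$. For $x\ge0$,

$$\Big(\frac{x}{1+x}\Big)^2\le f(x):=\frac{ax}{1+ax},$$

since for $x>0$ this reduces to $x\le a+2ax$. The function $f$ is concave and $f(0)=0$. In a basis that diagonalizes $D$ at each date, the diagonal entries of $E[AA']$ are the $d_i$, each repeated $T$ times. Jensen's inequality, applied to each diagonal entry, gives

$$\sum_j\bar u_j^2\le E\operatorname{tr}U^2\le E\operatorname{tr}f(AA')\le T\sum_if(d_i)=a\,\alpha\operatorname{tr}L .$$

The last equality is (1). By Cauchy–Schwarz and $\bar u_j^2\le\bar u_j$,

$$\Big(\sum_j\ell_j\bar u_j\Big)^2\le\sum_j\frac{\alpha\ell_j^2}{1+\alpha\ell_j}\ \sum_j\bar u_j^2\Big(\frac1\alpha+\ell_j\Big)\le g\,(a+G)\,(\operatorname{tr}L)^2 .$$

Thus $G^2\le g(1-g+G)$. Solving this quadratic inequality gives the bound.

*Sharpness in (i).* Let $w=\frac12\big(g_0+\sqrt{4g_0-3g_0^2}\big)\in(g_0,1)$. Take

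$$(N_1,d_1,\ell_1)=(m,wm,wm),\qquad (N_2,d_2,\ell_2)=(1,(1-w)m^2,m^{-1}).$$

The two segments carry shares $w$ and $1-w$ of $\tau$. By (4), $u_1\to1$ and $u_2\to0$. Hence $G\to w$.

By (9), $g=w\alpha\ell_1/(1+\alpha\ell_1)+o(1)$. So $1-g$ stays bounded away from zero, and (9) also gives $\alpha\ell_1=w/(1-g)+o(1)$. Every limit point of $g$ therefore solves $g(1-g+w)=w^2$. The roots of this equation are $g_0$ and $1+w-g_0>1$. Hence $g\to g_0$.

*The bound in (ii).* Put $\lambda_j=\ell_j/\operatorname{tr}L$ and $x_j=\ell_j/(1+\ell_j)$. Let $\xi_j$ be as in Lemma 1, with $X_t=S_t'S_t$. Then $\sum_j\lambda_j\xi_j=\bar\chi$. Also $\bar x:=\sum_j\lambda_jx_j=\Phi_1(1)\ge g$, because $\alpha\le1$.

Lemma 1 and the inequality $x_j(1-x_j)\le1/4$ give

$$\bar u_j\ge\frac{x_j}{1+(1-x_j)\xi_j}\ge\frac{x_j^2}{x_j+\xi_j/4}.$$

By Cauchy–Schwarz,

$$G=\sum_j\lambda_j\bar u_j\ge\frac{\bar x^2}{\bar x+\bar\chi/4}\ge\frac{4g^2}{4g+\bar\chi}.$$

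*Sharpness in (ii).* In a segmented economy, $S_tS_t'\to D$ in mean square as $T\to\infty$, so $\bar\chi=\chi$ in the limit. Take

$$(N_1,d_1,\ell_1)=(1,m,1),\qquad (N_2,d_2,\ell_2)=\big(m^3,(m\chi_0)^{-1},m^{-3}\big).$$

Then $\chi\to\chi_0$, and the first segment carries a share $w\sim\chi_0/m$ of $\tau$. In (9), $\alpha\to1$ and $g\sim w/2$. By (4), $u_1\sim1/m$ and $u_2\le m^{-3}$. Hence

$$G\sim\frac{\chi_0}{m^2}\sim\frac{4g^2}{4g+\chi}.\qquad\square$$
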